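# The Exact Coding Cost of Nearly Maximally Predictive Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predicting a hidden Markov process perfectly usually takes infinite memory, so one asks how memory grows as the tolerated predictive distortion $d$ shrinks. Marzen and Crutchfield bounded the coding cost by $\dim_1\log(1/d)$, where $\dim_1$ is the information dimension of the mixed-state distribution. We show that, for every ergodic finite hidden Markov model, this dimension exists and the optimal cost is $(\tfrac12\dim_1+o(1))\log(1/d)$. No randomized encoding of the infinite past does better, and a finite unifilar machine achieves it. Moreover, any feature of distortion $d$ determines this machine's state up to $O(\log\log(1/d))$ nats. In contrast, the earlier exponent for the *number* of features cannot be lowered by any universal factor.

---

A predictor has to decide what to remember. If no predictive power may be lost, it should remember the causal states. These can be updated one symbol at a time, and they are a function of every other maximally predictive feature [1]. However, a finite hidden Markov model (HMM) typically has uncountably many causal states, and their entropy diverges. The useful question is then how much memory a small loss $d$ requires.

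Marzen and Crutchfield [2] compared finite-length pasts with coarse-grained mixed states. For the optimal number of features and the optimal coding cost they obtained

$$|\mathcal F^*|\lesssim (1/d)^{\min(h_0/\lambda,\ \dim_0)},\qquad H[\mathcal R^*]\lesssim\min(h_\mu/\lambda,\ \dim_1)\log(1/d).\tag{1}$$

Here $h_0$ and $h_\mu$ are the topological and Shannon entropy rates, and $\lambda$ is the exponential rate at which the distortion of length-$L$ pasts decays. The quantities $\dim_0$ and $\dim_1$ are the box-counting and information dimensions of the mixed states. These are upper bounds only. They presuppose that the dimensions exist, and the mixed-state cells behind them cannot generally be updated without the exact mixed state.

Jurgens and Crutchfield later developed $\dim_1$ as a complexity measure and conjectured a formula for it [3, 4]. Recently, Feng and Meng [5] built unifilar machines for HMMs with strictly positive transitions by rounding the mixed state, using that relative entropy is locally quadratic. Their upper bound involves the dimension of the whole simplex. For two hidden states they determine the logarithm of the optimal state count up to a constant factor.

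Here, we find the exact coefficient of the coding cost, with no positivity, invertibility, contraction, or separation assumption. We also show that both properties of causal states mentioned above survive approximation.

***Background.*** Fix an HMM with finite state set $\mathcal G$, finite alphabet $\mathcal A$, and labeled transition matrices $T^x$ whose sum is irreducible. It runs from its stationary distribution $\pi$ and emits $X_{a:b}=X_a\cdots X_{b-1}$; infinite indices are omitted. Logarithms are natural. Constants $c,C$ and those in $O(\cdot)$ depend only on the HMM.

The mixed state is the distribution of the hidden state given the past [6]. We record it through the *future morph* it induces,

$$Y_t=\Pr(X_{t:}\in\cdot\mid X_{:t}).$$

Let $\mu$ be the law of $Y_0$, and let $\dim_0$ be the upper box-counting dimension of its support. The morph is a linear image of the mixed state, and the map is one-to-one when the hidden states' morphs are linearly independent. Otherwise it merges mixed states that predict identically, which can only lower the dimensions in Eq. (1).

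A word $w$ acts on a signed measure $v$ over futures by $(vT^w)(B)=v(wB)$. We write $v(w)$ for the total mass of $vT^w$ and set $f_wv=vT^w/v(w)$, so that $Y_{t+1}=f_{X_t}Y_t$. Let $V$ be the span of the support of $\mu$, with a fixed Euclidean norm $|\cdot|$. Put $m=\dim V-1\le|\mathcal G|-1$. We assume $m\ge1$, since otherwise the process is i.i.d.

The products $T^{X_{0:n}}$ act on $V$. Their largest Lyapunov exponent is $-h_\mu$, and it is simple (App. A). Write the distinct finite exponents as $-h_\mu-\gamma_j$, where

$$0=\gamma_0<\gamma_1<\dots<\gamma_J,\qquad\gamma_{J+1}:=\infty .$$

A *feature* $\mathcal R$ is any random variable that is independent of the future given the past. Its predictive distortion is

$$d(\mathcal R)=I[X_{:0};X_{0:}\mid\mathcal R]=\mathbb E\,D(Y_0\|\hat Y),\qquad\hat Y=\mathbb E[Y_0\mid\mathcal R],\tag{2}$$

where $D$ is relative entropy. Replacing $\hat Y$ by another function of $\mathcal R$ can only increase the right side.

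***Results.*** We consider three coding costs.

- $C_{\rm IB}(d)$ is the infimum of $I[X_{:0};\mathcal R]$ over features with $d(\mathcal R)\le d$. This is the predictive rate-distortion, or information bottleneck, function [7].
- $C_{\rm feat}(d)$ is the infimum of $H[\mathcal R]$ over discrete features with $d(\mathcal R)\le d$. This is $H[\mathcal R^*]$ in Eq. (1).
- $C_{\rm uni}(d)$ is the infimum of $\limsup_tH[S_t]$ over finite *unifilar machines* with $d(S_t)\le d$ for all large $t$. Such a machine has a fixed start state and a fixed deterministic rule $(S_t,X_t)\mapsto S_{t+1}$. Its state $S_t$ is regarded as a feature of $X_{:t}$.

Clearly $C_{\rm IB}\le C_{\rm feat}\le C_{\rm uni}$. We examine three feature sets and then combine the results. Proofs are in the Supplementary Materials.

***Markov Features.*** The gap $\gamma_1$ is known to control memory loss along typical realizations [8]. It also limits the performance of order-$L$ Markov models.

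**Proposition 1.** *If $\gamma_1<\infty$, then $d(X_{-L:0})\ge e^{-2\gamma_1L-o(L)}$. Hence $\lambda\le2\gamma_1$, and Markov features of distortion at most $d$ cost at least $\big(\frac{h_\mu}{2\gamma_1}-o(1)\big)\log\frac1d$.*

***Mixed-State Features.*** Partition $V$ into cubes of side $e^{-n}$, and let $Q_n$ be the cube containing $Y_0$. For $0\le j\le J$, define

$$W_j^t=\Big\{v\in V:\ \limsup_{n\to\infty}\tfrac1n\log|vT^{X_{t:t+n}}|<-h_\mu-\gamma_j\Big\}.$$

This subspace depends only on $X_{t:}$. Let $\xi_j^t$ be the line spanned by the orthogonal projection of $Y_t$ onto $(W_j^t)^\perp$. It is the part of the mixed state that is forgotten at rate at most $\gamma_j$. Set

$$a_j=H[X_{-1}\mid X_{0:},\xi_j^0],\qquad\text{so that}\qquad h_\mu=a_0\ge a_1\ge\dots\ge a_J\ge0 .$$

**Theorem 2.** *Almost surely and in mean, $-\frac1n\log\mu(Q_n)$ converges to*

$$\dim_1=\sum_{j=1}^J\frac{a_{j-1}-a_j}{\gamma_j}.\tag{3}$$

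*In particular, $\mu$ is exact dimensional and its information dimension $\lim_n H[Q_n]/n$ exists.*

Equation (3) is a formula of Ledrappier–Young type [9]. Such formulas are known for conformal and affine iterated function systems [10, 11], for Furstenberg measures of independent invertible matrices [12], and for random diffeomorphisms with general ergodic driving [13, 14]. Reference [15] studies binary HMMs. We therefore claim no novelty for the form of Eq. (3) when the $T^x$ are invertible. General HMMs have singular matrices, though, and App. B gives a direct coding proof that covers them.

For an example, take two hidden states $0,1$. The current state is emitted correctly with probability $3/4$ and then flips with probability $(1-\tau)/2$, where $0<\tau<1/2$. The mixed state's bias $b\in[-\tau,\tau]$ updates by

$$b\mapsto\tau\,\frac{b\pm1/2}{1\pm b/2}.$$

Its sign reveals the last symbol, so $a_1=0$. Since $\det T^x=3\tau/16$, we have $\gamma_1=\log\frac{16}{3\tau}-2h_\mu$ and $\dim_1=h_\mu/\gamma_1$. Both maps have derivative at most $4\tau/3$, so the support is a Cantor set with $\dim_0\le\log2/\log\frac3{4\tau}$.

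Two independent such sources with $\tau'\ll\tau\ll1$ have dimension $h_\mu/\gamma_1+h'_\mu/\gamma'_1$. The formula conjectured in Eq. (16) of Ref. [4] gives the larger value $(h_\mu+h_\mu')/\gamma_1$. Its single ambiguity rate thus cannot always replace the sequence $a_j$, although it may do so for typical HMMs.

***Unifilar Features.*** A machine that rounds its state after every symbol accumulates errors, and in a general HMM individual words can amplify them. We use a rounding rule that never lowers the probability of any future event by more than a small fraction. The accumulated error is then controlled on average, and the resulting machine is nearly minimal.

**Theorem 3.** *For every sufficiently small $d$ there is a finite unifilar machine such that, for all large $t$, $d(S_t)\le d$ and*

$$H[S_t\mid\mathcal R]\le(6m+2)\log\log\frac1d+O(1)\tag{4}$$

*for every feature $\mathcal R$ of $X_{:t}$ with $d(\mathcal R)\le d$.*

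The machine does not depend on $\mathcal R$. Equation (4) is a lossy counterpart of the fact that causal states are a function of every maximally predictive feature [1].

***Resource-Prediction Tradeoff.*** Our main result follows from Theorems 2 and 3.

**Theorem 4.** *For every ergodic finite HMM,*

$$\lim_{d\to0}\frac{C_{\rm IB}(d)}{\log(1/d)}=\lim_{d\to0}\frac{C_{\rm feat}(d)}{\log(1/d)}=\lim_{d\to0}\frac{C_{\rm uni}(d)}{\log(1/d)}=\frac{\dim_1}{2}.\tag{5}$$

*Moreover, $C_{\rm uni}(d)-C_{\rm IB}(d)\le(6m+2)\log\log(1/d)+O(1)$.*

This halves the mixed-state coefficient in Eq. (1) and supplies the converse. It also removes the need for the Markov term, since for $J\ge1$ Proposition 1 and Eq. (3) give

$$\frac{h_\mu}{\lambda}-\frac{\dim_1}2\ \ge\ \frac12\sum_{j=1}^Ja_j\Big(\frac1{\gamma_j}-\frac1{\gamma_{j+1}}\Big)\ \ge\ 0 .$$

Markov features are thus strictly suboptimal at leading order whenever $a_1>0$.

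The factor $1/2$ is familiar from squared-error rate-distortion theory [16], and a similar quadratic gain occurs in channel quantization [17]. Predictive distortion is not comparable to squared error near the boundary of the simplex, however, and this matters for the number of features.

Let $N(d)=|\mathcal F^*|$ be the least number of values of a feature with $d(\mathcal R)\le d$. Let $N_\alpha(d)$ be the least size of a set of distributions over futures that, with probability at least $\alpha$, contains some $z$ with $D(Y_0\|z)\le d$.

**Theorem 5.** *(i) For every ergodic finite HMM and every $0<\alpha<1$, $N_\alpha(d)=(1/d)^{\dim_1/2+o(1)}$.*

*(ii) For every $\delta\in(0,1)$ there is a six-state HMM with uncountably many causal states and*

$$\liminf_{d\to0}\frac{\log N(d)}{\log(1/d)}>(1-\delta)\dim_0 .$$

So $\dim_1/2$ governs the number of features needed to serve 1% of pasts or 99% of them. When distortion is averaged, rare pasts can push the exponent almost to $\dim_0$.

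***Conclusion.*** Half the information dimension of the mixed states is the exact number of nats needed for each additional factor of $e$ in predictive accuracy. Randomization and access to the entire past save at most a doubly logarithmic amount over a finite deterministic machine.

Two questions remain. We do not know whether the $\log\log$ term in Eq. (4) can be replaced by a constant. And Eq. (3) does not evaluate the entropies $a_j$, which is difficult when the images of the maps $f_x$ overlap.

---

# Supplementary Materials

For $\mu$-almost every $y$, each $yT^x$ is zero or a multiple of a point in the support of $\mu$. Hence every $T^x$ preserves $V$.

Let $K$ be the intersection of $V$ with the convex hull of the hidden states' morphs. It is an $m$-dimensional polytope of probability measures that spans $V$, and each $f_w$ preserves it where defined. Let $P=\mathbb EY_0\in K$ be the stationary law of the future, and put $\kappa=1/\min_g\pi_g$. Then

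$$y\le\kappa P\quad\text{for all }y\in K,\qquad\text{and hence}\qquad cP(w)\le\|T^w\|\le CP(w).\tag{S1}$$

We ignore words with $P(w)=0$.

We use the Hellinger distance, $\rho(y,z)^2=\int(\sqrt{dy}-\sqrt{dz})^2\le2$. Its square is jointly convex and does not increase under marginalization. The following inequalities are standard:

$$\tfrac14\|y-z\|_1^2\le\rho(y,z)^2\le\|y-z\|_1,\qquad\rho(y,z)^2\le D(y\|z)\le\int\Big(\frac{dy}{dz}-1\Big)^2dz,\tag{S2}$$

$$D(y\|z)\le(2+\log b)\,\rho(y,z)^2\quad\text{if }y\le bz.\tag{S3}$$

The last [18] follows by integrating $r\log r-r+1\le(2+\log b)(\sqrt r-1)^2$, which holds for $0\le r\le b$ and $b\ge1$. On $V$, the total variation norm $\|\cdot\|_1$ is equivalent to $|\cdot|$. We write $y|_L$ for the marginal of $y$ on the first $L$ symbols.

## Appendix A: Forgetting and Lyapunov exponents

Let $\sigma_1(w)\ge\sigma_2(w)$ be the two largest singular values of $T^w$ on $V$. The submultiplicativity argument below is borrowed from work on quantum trajectories [19]. Reference [20] proves related bounds for path-mergeable HMMs.

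**Lemma A1.** *We have $A_L:=\sum_{|w|=L}\sqrt{\sigma_1(w)\sigma_2(w)}\le Ce^{-cL}$. Moreover, for all $y,z\in K$,*

$$\rho(y,z)^2\le\rho(y|_L,z|_L)^2+Ce^{-cL}.\tag{A1}$$

*Proof.* Define an operator $\Delta_w$ by $v\Delta_w=vT^w-v(w)f_wP$. Since $T^w-\Delta_w$ has rank one, $\sigma_2(w)\le\|\Delta_w\|$. The support of $\mu$ spans $V$, so $\Delta\mapsto\int|y\Delta|\,d\mu(y)$ is a norm on operators. Equivalence of norms and stationarity give

$$\sum_{|w|=L}\sigma_2(w)\le C\sum_{|w|=L}\int y(w)\,|f_wy-f_wP|\,d\mu(y)=C\,\mathbb E\big|Y_0-\mathbb E[Y_0\mid X_{-L:0}]\big| .\tag{A2}$$

The right side tends to zero by martingale convergence. By Eq. (S1) and Cauchy–Schwarz, $A_L\to0$. Since $\sigma_1\sigma_2=\|\wedge^2T^w\|$, we have $A_{L+L'}\le A_LA_{L'}$. The decay is therefore exponential.

Contracting $f_wy\wedge f_wz$ with the total-mass functional gives $\pm(f_wy-f_wz)$. So

$$\|f_wy-f_wz\|_1\le C\,\frac{\sigma_1(w)\sigma_2(w)}{y(w)z(w)} .$$

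Using $\rho^2\le\|\cdot\|_1\le(2\|\cdot\|_1)^{1/2}$, we conclude that

$$\rho(y,z)^2-\rho(y|_L,z|_L)^2=\sum_{|w|=L}\sqrt{y(w)z(w)}\;\rho(f_wy,f_wz)^2\le CA_L.\qquad\square$$

By Eq. (S1) and the Shannon–McMillan–Breiman theorem, the top Lyapunov exponent is $-h_\mu$. Also, $\mathbb E\sqrt{(\sigma_2/\sigma_1)(X_{0:L})}\le CA_L$. By Borel–Cantelli, $\sigma_2/\sigma_1$ decays exponentially almost surely, so the top exponent is simple.

**Proof of Proposition 1.** Equations (2), (S2), and (A2) give

$$d(X_{-L:0})\ge c\,\Big(\mathbb E\,\frac{\sigma_2(X_{0:L})}{P(X_{0:L})}\Big)^2 .$$

The ratio is $e^{-\gamma_1L+o(L)}$ almost surely, so its mean is at least $e^{-\gamma_1L-o(L)}$. For the cost, use that $d(X_{-L:0})$ is nonincreasing in $L$ and that $H[X_{-L:0}]\ge h_\mu L$. $\square$

We also use the multiplicative ergodic theorem in the following form [21]. For a two-sided ergodic sequence of bounded, possibly singular matrices, the space splits into a stationary direct sum of equivariant subspaces of constant dimension. There is one subspace for each Lyapunov exponent, including $-\infty$. Nonzero vectors in a subspace grow at its exponent, and subspaces with finite exponent are mapped bijectively.

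Fix $j$. A bar denotes passage to $V/W_j^t$, which we identify with $(W_j^t)^\perp$. We have $v\in W_j^t$ if and only if $vT^{X_t}\in W_j^{t+1}$. So $T^{X_t}$ induces a bijection of the quotients, even if it is singular. Put

$$M_k=T^{X_{-k:0}},\qquad p_k=Y_{-k}(X_{-k:0}),\qquad\text{so that}\qquad Y_0=Y_{-k}M_k/p_k .$$

**Lemma A2.** *Almost surely $\bar Y_0\ne0$ and, as $k\to\infty$,*

$$\frac1k\log\frac{\|M_k\|}{p_k}\to0,\qquad\frac1k\log\frac{\|M_k|_{W_j^{-k}}\|}{p_k}\to-\gamma_{j+1},\qquad\frac1k\log\big(p_k\|\bar M_k^{-1}\|\big)\to\gamma_j .$$

*Proof.* By Birkhoff's theorem, both $p_k$ and $\|Y_0T^{X_{0:k}}\|_1$ are $e^{-kh_\mu+o(k)}$. In particular $Y_0\notin W_0^0$, and $W_0^0\supseteq W_j^0$.

In the splitting, $W_j^t$ is the sum of the subspaces with exponent below $-h_\mu-\gamma_j$. The sum of the other subspaces maps onto $V/W_j^t$ by a stationary isomorphism that commutes with the dynamics. Thus the restriction to $W_j$ has top exponent $-h_\mu-\gamma_{j+1}$, and the quotient has exponents $-h_\mu-\gamma_0,\dots,-h_\mu-\gamma_j$. By stationarity, the three limits hold in probability.

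Now apply Kingman's subadditive theorem, with the reversed shift, to the log-norms of $M_k$, of its restriction, and of the exterior powers of $\bar M_k$. Since $\|\bar M_k^{-1}\|$ is a ratio of norms of two exterior powers, all three limits hold almost surely. $\square$

## Appendix B: Dimension of the mixed-state distribution

This section proves Theorem 2. The idea is that $Q_n$ carries $h_\mu-a_j$ nats about each symbol whose age lies between $n/\gamma_{j+1}$ and $n/\gamma_j$. All $o(n)$ terms hold almost surely.

For a discrete variable $A$ and a $\sigma$-field $\mathcal H$, let $\imath(A|\mathcal H)\ge0$ be minus the logarithm of the conditional probability of the realized value of $A$. It obeys the chain rule.

We use Barron's coding inequality [22]. If $g_n$ is an $\mathcal H_n$-measurable subprobability on the values of $A_n$, then

$$\imath(A_n|\mathcal H_n)\le-\log g_n(A_n)+o(n).\tag{B1}$$

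Indeed, $g_n(A_n)e^{\imath(A_n|\mathcal H_n)}$ has mean at most one, so it exceeds $n^2$ only finitely often. In particular, extra conditioning increases $\imath$ by at most $o(n)$.

Let $\mathcal H_j^t=\sigma(X_{t:},\xi_j^t)$. Since the top exponent is simple, $\mathcal H_0^t=\sigma(X_{t:})$. Since the quotient maps are bijective, $\mathcal H_j^{t-1}=\mathcal H_j^t\vee\sigma(X_{t-1})$.

For fixed $0\le u<v$, write $k=\lfloor un\rfloor$, $l=\lfloor vn\rfloor$, and $B=X_{-l:-k}$. The chain rule and Birkhoff's theorem give

$$\imath(B|\mathcal H_j^{-k})=\sum_{i=k}^{l-1}\imath(X_{-i-1}|\mathcal H_j^{-i})=(v-u)\,n\,a_j+o(n).\tag{B2}$$

**Step 1.** *If $u>1/\gamma_{j+1}$, then $\imath(Q_n|\mathcal H_j^{-k})=o(n)$.*

The vector $Y_{-k}-\bar Y_{-k}$ is bounded and lies in $W_j^{-k}$. By Lemma A2, $\bar Y_{-k}M_k/p_k=Y_0+o(e^{-n})$. Normalize this vector to unit mass. The result is still within $o(e^{-n})$ of $Y_0$. It depends only on $\xi_j^{-k}$ and $M_k$, so it is $\mathcal H_j^{-k}$-measurable. Apply Eq. (B1) with $g_n$ uniform on the $3^{m+1}$ cubes equal or adjacent to the one containing it.

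**Step 2.** *If $j\ge1$ and $1/\gamma_{j+1}<u<v<1/\gamma_j$, then*

$$\imath(B|Q_n,X_{-k:})=(v-u)\,n\,a_j+o(n).\tag{B3}$$

For the lower bound, add conditioning and use the chain rule:

$$\imath(B|Q_n,X_{-k:})\ge\imath(B|Q_n,\mathcal H_j^{-k})-o(n)\ge\imath(B|\mathcal H_j^{-k})-\imath(Q_n|\mathcal H_j^{-k})-o(n).$$

Then apply Eq. (B2) and Step 1.

For the upper bound, we recover $\xi_j^{-i}$ approximately from $Q_n$. We have $\bar Y_{-i}=p_i\bar Y_0\bar M_i^{-1}$, and

$$|\bar Y_{-i}|\ge|\bar Y_0|\,p_i/\|M_i\|=e^{o(i)} .$$

Replacing $Y_0$ by the center of $Q_n$ changes $p_i\bar Y_0\bar M_i^{-1}$ by at most $Ce^{-n+i\gamma_j+o(i)}$. Let $\hat\xi^{-i}$ be the line spanned by the changed vector, or a fixed line if this is undefined. It is a function of $(Q_n,X_{-i:})$, because the scalar $p_i$ does not affect it. Since $v\gamma_j<1$, the angle between $\hat\xi^{-i}$ and $\xi_j^{-i}$ tends to zero uniformly in $i\le l$.

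Fix $\delta>0$. On the compact space of pairs (future, line), there is a continuous, strictly positive kernel $g(x\mid\cdot)$ with

$$\mathbb E\big[-\log g(X_{-1}\mid X_{0:},\xi_j^0)\big]\le a_j+\delta .$$

To obtain it, approximate the true conditional law in $L^1$ by continuous kernels, and mix these with a small fixed multiple of the uniform law.

The product $\prod_{i=k}^{l-1}g(X_{-i-1}\mid X_{-i:},\hat\xi^{-i})$ defines a probability distribution for $B$ that depends only on $(Q_n,X_{-k:})$. By uniform continuity of $\log g$ and Birkhoff's theorem, minus its logarithm is at most $(v-u)n(a_j+\delta)+o(n)$. Apply Eq. (B1) and let $\delta\to0$.

**Step 3.** Put $F_n(u)=\imath(Q_n|X_{-\lfloor un\rfloor:})$. Expanding $\imath(Q_n,B|X_{-k:})$ in two ways gives

$$F_n(u)-F_n(v)=\imath(B|X_{-k:})-\imath(B|Q_n,X_{-k:}).$$

This has three consequences.

- For all $u<v$, Eq. (B1) with uniform $g_n$ gives $|F_n(u)-F_n(v)|\le(v-u)n\log|\mathcal A|+o(n)$.
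- For $u,v$ as in Step 2, Eq. (B2) with $j=0$ and Eq. (B3) give $F_n(u)-F_n(v)=(v-u)n(h_\mu-a_j)+o(n)$.
- For $u>1/\gamma_1$, Step 1 with $j=0$ gives $F_n(u)=o(n)$.

Telescope, using the first estimate on short intervals around $0$ and around the points $1/\gamma_j$. Letting these intervals shrink,

$$\frac{F_n(0)}n\to\sum_{j=1}^J(h_\mu-a_j)\Big(\frac1{\gamma_j}-\frac1{\gamma_{j+1}}\Big)=\sum_{j=1}^J\frac{a_{j-1}-a_j}{\gamma_j}.$$

By Eq. (S1), $\Pr(Y_0\in Q\mid X_{0:})\le\kappa\mu(Q)$ for every cube $Q$. Together with Eq. (B1), this gives $F_n(0)=-\log\mu(Q_n)+o(n)$, which proves almost sure convergence.

At most $Ce^{(m+1)n}$ cubes meet $K$, so $\Pr(\mu(Q_n)<e^{-nr})\le Ce^{-n(r-m-1)}$. This gives uniform integrability and hence convergence in mean.

Finally, apply Eq. (B1) with $g_n(Q)$ equal to the average mass of the $3^{m+1}$ cubes equal or adjacent to $Q$. It shows that the ball of radius $e^{-n}$ about $Y_0$ has mass at most $e^{o(n)}\mu(Q_n)$. The ball of radius $\sqrt{m+1}\,e^{-n}$ contains $Q_n$. So $\mu$ is exact dimensional. $\square$

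## Appendix C: Predictive distortion of rounded mixed states

This section proves Theorem 3. Let $B(y,r)$ denote a closed Hellinger ball in $K$. For $r>0$ it is an $m$-dimensional convex body.

**Lemma C1.** *Let $0<\epsilon^2\le\beta\le1/4$. There are a finite set $\mathcal C\subset K$ and a Borel map $q:K\to\mathcal C$ such that:*

1. *$q(z)\ge(1-2\beta)z$ and $\rho(z,q(z))\le4\epsilon$ for all $z\in K$;*
2. *$s\ge\epsilon^2P$ for all $s\in\mathcal C$;*
3. *every ball $B(y,r)$ contains at most $(3m/\beta)^m(13+4r/\epsilon)^{2m}$ points of $\mathcal C$.*

*Proof.* By convexity of $\rho^2$, shrinking $B(y,r)$ toward $y$ by a factor $\theta^2\le1$ maps it into $B(y,\theta r)$. Hence

$$\operatorname{vol}B(y,\theta r)\ge\theta^{2m}\operatorname{vol}B(y,r).$$

Suppose the points $c_i\in B(y,r)$ are more than $\epsilon$ apart. The balls $B(c_i,\epsilon/2)$ are disjoint subsets of $B(y,r+\epsilon/2)$, which lies in each $B(c_i,2r+\epsilon/2)$. Comparing volumes shows that there are at most $(1+4r/\epsilon)^{2m}$ such points.

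Take a maximal family of points $c_i\in K$ more than $\epsilon$ apart. The balls $B_i=B(c_i,\epsilon)$ cover $K$. By John's theorem, there are affine coordinates in which $B_i$ contains the Euclidean unit ball and lies in the concentric ball of radius $m$. In these coordinates choose a $\beta$-net $\mathcal N_i\subset B_i$ with at most $(3m/\beta)^m$ points.

For $z\in B_i$, the point with coordinates $(1-\beta)z$ lies in $B_i$. So some $z'\in\mathcal N_i$ equals $(1-\beta)z+\beta b$ with $b$ in the unit ball, and thus $b\in B_i$. This is an affine identity, so it holds between measures, and $z'\ge(1-\beta)z$.

Let $\mathcal C$ consist of all points $(1-\epsilon^2)z'+\epsilon^2P$ with $z'\in\bigcup_i\mathcal N_i$. Define $q(z)$ using the first admissible $i$ and $z'$. Mixing with $P$ moves $z'$ by at most $\sqrt2\epsilon$, which gives properties 1 and 2. The points arising from $B_i$ lie within $3\epsilon$ of $c_i$, which gives property 3. $\square$

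The next lemma bounds the effect of rounding as seen from any true morph $y$, however far it is from the rounded point.

**Lemma C2.** *For all $y,z\in K$,*

$$(1-5\beta)\,D(y\|q(z))\le D(y\|z)+100\,\epsilon^2/\beta .$$

*Proof.* Assume $D(y\|z)<\infty$. Put $s=q(z)$, $g=dz/ds-1$, and $\phi=\sqrt{dy/ds}-1$. Then

$$\int g\,ds=0,\qquad g\le4\beta\le1,\qquad\|\phi\|_{L^2(s)}=\rho(y,s),\qquad\|g\|_{L^2(s)}\le(1+\sqrt2)\rho(z,s)\le10\epsilon .$$

Therefore

$$D(y\|s)-D(y\|z)=\int\log(1+g)\,dy\le\int g\,(1+2\phi+\phi^2)\,ds\le20\epsilon\,\rho(y,s)+4\beta\rho(y,s)^2 .$$

Now use $20\epsilon\rho\le\beta\rho^2+100\epsilon^2/\beta$ and $\rho(y,s)^2\le D(y\|s)<\infty$. $\square$

**The machine.** For small $\epsilon$, choose $L=O(\log(1/\epsilon))$ so that the error term in Eq. (A1) is at most $\epsilon^2$. Put

$$\Lambda=2+\log(\kappa/\epsilon^2),\qquad\beta=\frac1{40L\Lambda}.$$

Then $\epsilon^2\le\beta\le1/4$ for small $\epsilon$. With $q$ from Lemma C1, define

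$$S_0=q(P),\qquad S_{t+1}=q(f_{X_t}S_t).$$

The update is defined because $S_t\ge\epsilon^2P$. Let

$$\delta_t=\mathbb E\,D(Y_t\|S_t),\qquad\ell_t=\mathbb E\,D(Y_t|_1\,\|\,S_t|_1).$$

By Eqs. (S1) and (S3), $\delta_t\le\Lambda\,\mathbb E\rho(Y_t,S_t)^2\le2\Lambda$.

**Distortion.** The chain rule gives $\mathbb E\,D(Y_{t+1}\|f_{X_t}S_t)=\delta_t-\ell_t$. With $a=1-5\beta$, Lemma C2 yields

$$a\,\delta_{t+1}\le\delta_t-\ell_t+100\epsilon^2/\beta .$$

Multiply the inequality at time $t+k$ by $a^k$ and sum over $0\le k<L$. Since $a^L\ge1-1/(8\Lambda)$, we obtain

$$\delta_{t+L}\le\Big(1+\frac1{4\Lambda}\Big)\delta_t-\sum_{k<L}\ell_{t+k}+8000L^2\Lambda\epsilon^2.\tag{C1}$$

We next bound the sum from below. For $s\in\mathcal C$, define a law $Z_k^s$ on futures as follows. Start at $s$ and let the machine generate $k$ symbols, each drawn from the first marginal of its current state. Then draw the remainder from the state reached.

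Thus $Z_0^s=s$. The laws $Z_k^s$ and $Z_{k+1}^s$ agree on the first $k+1$ symbols. Given those symbols, their remainders have laws $z$ and $q(z)$ for some $z\in K$. Hence $\rho(Z_k^s,Z_{k+1}^s)\le4\epsilon$, and so $\rho(s,Z_L^s)\le4L\epsilon$.

The chain rule, the triangle inequality, and Eq. (A1) now give

$$\sum_{k<L}\ell_{t+k}=\mathbb E\,D\big(Y_t|_L\,\big\|\,Z_L^{S_t}|_L\big)\ge\tfrac12\mathbb E\rho(Y_t|_L,S_t|_L)^2-16L^2\epsilon^2\ge\frac{\delta_t}{2\Lambda}-17L^2\epsilon^2 .$$

Substituting in Eq. (C1),

$$\delta_{t+L}\le\Big(1-\frac1{4\Lambda}\Big)\delta_t+8017L^2\Lambda\epsilon^2 .$$

So $\limsup_t\delta_t\le C\epsilon^2\log^4(1/\epsilon)$. Take $\epsilon=c_0\sqrt d/\log^2(1/d)$ with a small constant $c_0$. For small $d$ and all large $t$, we then have $d(S_t)\le\delta_t\le d$.

**Entropy.** We use a counting bound. Suppose $k\ge0$ is an integer random variable and that, given $(\mathcal R,k)$, the variable $S$ has at most $A(1+k)^b$ possible values. Since $H[k]\le1+\log(1+\mathbb Ek)$, Jensen's inequality gives

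$$H[S|\mathcal R]\le\log A+1+(b+1)\log(1+\mathbb Ek).\tag{C2}$$

Let $d(\mathcal R)\le d$, and put $\hat Y=\mathbb E[Y_t|\mathcal R]\in K$ and $k=\lceil\rho(S_t,\hat Y)/\epsilon\rceil$. By Eqs. (2) and (S2), both $S_t$ and $\hat Y$ have mean Hellinger distance at most $\sqrt d$ from $Y_t$. So

$$\mathbb Ek\le1+2\sqrt d/\epsilon=O(\log^2(1/d)).$$

By Lemma C1, Eq. (C2) applies with $b=2m$ and $A=13^{2m}(3m/\beta)^m=O(\log^{2m}(1/d))$. This gives Eq. (4). $\square$

## Appendix D: Scaling of coding cost and feature number

We first isolate the part of $K$ on which distortion is quadratic. Each point of $K$ lies in the relative interior of exactly one face. Fix $\delta>0$. Call the point *good* if it is a vertex or is at distance at least $\delta$ from that face's relative boundary.

Let $\Phi$ record the face of $Y_0$ when $Y_0$ is good, and take one extra value otherwise. The probability $b_\delta$ that $Y_0$ is not good tends to zero with $\delta$.

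If $z$ is good and $y\ne z$ lies in the same face, then both $z\pm\delta(y-z)/|y-z|$ are nonnegative measures. Hence $|dy/dz-1|\le|y-z|/\delta$, and Eq. (S2) gives

$$\rho(y,z)^2\le D(y\|z)\le|y-z|^2/\delta^2.\tag{D1}$$

**Proof of Theorem 4.** Put $n=\lfloor\frac12\log(1/d)\rfloor$. By Theorem 2,

$$H[Q_n]=\big(\tfrac12\dim_1+o(1)\big)\log(1/d).$$

*Lower bound.* If $d(\mathcal R)\le d$, then $\mathbb E|Y_0-\hat Y|\le Ce^{-n}$ by Eqs. (2) and (S2). Apply Eq. (C2) to $Q_n$, with $k=\lceil e^n|Y_0-\hat Y|\rceil$ and $b=m+1$. It gives $H[Q_n|\mathcal R]=O(1)$, so

$$I[X_{:0};\mathcal R]\ge I[Q_n;\mathcal R]\ge H[Q_n]-O(1).$$

*Upper bound.* Apply Lemma C1 with $\beta=1/4$ and $\epsilon=\sqrt d/7$, and let $S=q(Y_0)$. Since $Y_0\le2S$, Eq. (S3) gives $d(S)\le16(2+\log2)\epsilon^2\le d$.

Given $Q_n$ and a good value of $\Phi$, Eq. (D1) confines $S$ to a Hellinger ball of radius $C(1+1/\delta)\epsilon$. By Lemma C1, the number of possible values of $S$ is then bounded independently of $d$. In all cases it is at most $Cd^{-m}$. Therefore

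$$H[S]\le H[Q_n]+C_\delta+m\,b_\delta\log(1/d),$$

with $C_\delta$ independent of $d$. Let $d\to0$ and then $\delta\to0$. This proves Eq. (5) for $C_{\rm IB}$ and $C_{\rm feat}$.

*Unifilar cost.* The state of the machine in Theorem 3 is a function of $X_{:t}$. So $H[S_t]\le I[X_{:t};\mathcal R]+H[S_t|\mathcal R]$ for every feature $\mathcal R$. Take the infimum over those with $d(\mathcal R)\le d$ and use Eq. (4). This bounds $C_{\rm uni}-C_{\rm IB}$ as claimed and gives the remaining limit. $\square$

**Proof of Theorem 5(i).** Choose $\delta$ with $b_\delta<1-\alpha$. Let $n$ be the least integer with $(m+1)e^{-2n}\le\delta^2d$. Fix $\eta>0$, and call a cube typical if its mass lies between $e^{-n(\dim_1+\eta)}$ and $e^{-n(\dim_1-\eta)}$. By Theorem 2, the typical cubes have total mass tending to one.

For each typical cube and each face, choose one good point with that cube and face, if one exists. By Eq. (D1), these at most $Ce^{n(\dim_1+\eta)}$ points serve a set of pasts of probability at least $\alpha$ when $d$ is small.

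Conversely, for any distribution $z$, the set $\{y\in K:D(y\|z)\le d\}$ has diameter $O(\sqrt d)$ by Eq. (S2). It meets a number of cubes that is bounded independently of $d$. Serving probability $\alpha$ therefore requires at least a constant times $e^{n(\dim_1-\eta)}$ distributions. Let $\eta\to0$. $\square$

## Appendix E: An example in which rare pasts set the feature number

This section proves Theorem 5(ii). Take states $A,B,C$, alphabet $\{0,1,\mathtt a,\mathtt b,\mathtt c\}$, and $0<\theta<1$. Let

$$T^0=\frac14\begin{pmatrix}1&0&0\\0&\theta&0\\0&2\theta/3&\theta/3\end{pmatrix},\qquad T^1=\frac14\begin{pmatrix}1&0&0\\0&\theta/3&2\theta/3\\0&0&\theta\end{pmatrix}.$$

With its remaining probability, which is at least $1/2$, each state emits its own letter and jumps to a state drawn from $(\frac12,\frac14,\frac14)$. The letters make the three states' morphs linearly independent.

After a letter followed by a binary word $w$ of length $n$, the mixed state is

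$$\frac{\big(1,\ \theta^n(1-u_w),\ \theta^nu_w\big)}{1+\theta^n}.$$

Here $u_w$ is obtained from $1/2$ by applying $u\mapsto(u+2x)/3$ for each symbol $x$ of $w$. Each such mixed state has probability at least $4^{-n-1}$, and together they have probability one.

There are fewer than $2^n$ words shorter than $n$. All other words give mixed states within $O(\theta^n)$ of $(1,0,0)$. Hence

$$\dim_0\le\frac{\log2}{\log(1/\theta)}.\tag{E1}$$

For distinct words of length $n$, the values $u_w\in[0,1]$ differ by at least $2\cdot3^{-n}$. Their square roots thus differ by at least $3^{-n}$. The next symbol is $\mathtt c$ with probability $(1-\theta/2)\theta^nu_w/(1+\theta^n)$. So the $2^n$ corresponding morphs are at least $\frac12\theta^{n/2}3^{-n}$ apart in Hellinger distance.

Suppose $\mathcal R$ has at most $2^{n-1}$ values. Then at least $2^{n-1}$ of these morphs are at distance at least $\frac14\theta^{n/2}3^{-n}$ from every value of $\hat Y$. Consequently,

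$$d(\mathcal R)\ge\mathbb E\rho(Y_0,\hat Y)^2\ge2^{n-1}\,4^{-n-1}\,\frac{\theta^n9^{-n}}{16}=\frac1{128}\Big(\frac\theta{18}\Big)^n,$$

and therefore

$$\liminf_{d\to0}\frac{\log N(d)}{\log(1/d)}\ge\frac{\log2}{\log(18/\theta)}.\tag{E2}$$

The ratio of the bounds in Eqs. (E2) and (E1) tends to one as $\theta\to0$.

Finally, run this HMM alongside an independent copy of the two-state source in the main text. The product has six states and uncountably many causal states. Equation (E2) still holds, because marginalizing to the first component cannot increase Hellinger distance. The bound in Eq. (E1) grows by at most $\log2/\log\frac3{4\tau}$. Choosing first $\theta$ and then $\tau$ small enough completes the proof. $\square$
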